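# Planning with Two-Step Transition Look-Ahead Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with $\ell$-step transition look-ahead sees where every sequence of $\ell$ actions would lead before it chooses the first one. Optimal planning in a tabular Markov decision process is known to take polynomial time for $\ell=1$ and to be NP-hard for $\ell\ge2$. This paper determines the exact complexity. For every fixed $\ell\ge2$ and every fixed rational discount factor, planning is EXPTIME-complete, so it has no polynomial-time algorithm unconditionally. The average-reward problem is also EXPTIME-complete. Finite-horizon planning and high-precision approximation are PSPACE-complete. The proof treats look-ahead as control of a joint Markov decision process and stores an exponentially large circuit in the law of one continuation value. We also show that listing the joint action outcomes explicitly moves the onset of hardness from two steps to three.

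## 1 Introduction

In a Markov decision process (MDP), the result of an action is revealed after the action is taken. Forecasts and simulators can reverse this order. Under $\ell$-step *transition look-ahead*, the agent observes the realized outcomes of all actions for the next $\ell$ periods, executes one action, and then observes one further period. The environment is still a small tabular MDP, but the number of possible observations is exponential in its size.

Pla et al. (2026a) proved that optimal planning takes polynomial time for $\ell=1$ and is NP-hard for $\ell\ge2$, under both the discounted and the average-reward criteria. Pla et al. (2026b) extended NP-hardness to every fixed discount factor. The available exact algorithm solves an exponentially large augmented MDP. These results leave the problem anywhere between NP and EXPTIME. The usual route to EXPTIME-hardness keeps the tape of a machine in a large state, and it is not available here. The large part of the augmented state is independent noise, which the agent cannot influence and which is entirely replaced after $\ell$ steps.

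We close the gap using two ideas with counterparts in the control theory of joint MDPs (JMDPs) of Kaya et al. (2026b), whose formalism we adopt. The first is to index a joint continuation law by the *configuration* of successors of all actions. Two-step planning then becomes a fixed-point equation for a few laws, each with exponentially many atoms. The second is that a perturbation smaller than the action gaps can alter a greedy choice only at a tie. We place the atoms of one law at integer addresses, store signals in small displacements of those atoms, and arrange exponentially many ties. The Bellman operator moves signals between addresses and evaluates Boolean gates at the ties.

**Contributions.**

- We prove that discounted planning is EXPTIME-complete for every fixed $\ell\ge2$ and every fixed rational $\gamma\in(0,1)$. Computing a single optimal action is EXPTIME-hard.
- We prove that average-reward planning is EXPTIME-complete, already for unichain MDPs.
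- We prove PSPACE-completeness for horizons given in unary, and for approximation to an accuracy given in binary.
- We show that discounted planning with explicitly listed outcome tables takes polynomial time for $\ell\le2$ and is EXPTIME-complete for $\ell\ge3$.

## 2 Related work

**Planning with look-ahead.** Merlis (2024) studied learning with one-step look-ahead. The closest results to ours are the NP-hardness theorems of Pla et al. (2026a,b), which reduce from the expected-maximum problem of Mehta et al. (2020). Their instances have a root at which the agent either waits for a new observation or commits to an expected maximum, and we keep this shape. In our instances, the value of waiting carries the computation. Pla et al. (2026b) also give a randomized approximation scheme that is polynomial in $1/\varepsilon$ for fixed $\ell$. Our lower bounds concern exact answers and running times polynomial in $\log(1/\varepsilon)$. Merlis (2026) and Lu et al. (2026) obtain tractable recursions by using predictions in blocks.

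**Joint MDPs.** Kaya et al. (2026a) introduced JMDPs, whose primitive is a random table containing the outcome of every action. Kaya et al. (2026b) defined a Bellman optimality operator on configuration-indexed laws and analyzed it through action gaps and ties. Their agent acts without seeing the table, so the coupling does not affect its optimal value. Under look-ahead, the coupling affects both the value and the cost of computing it.

**Complexity of stochastic planning.** Tabular planning is P-complete (Papadimitriou and Tsitsiklis, 1987). It becomes EXPTIME-complete with factored states (Littman, 1997) or a horizon written in binary (Balaji et al., 2019). The latter work also simulates signed computations by monotone Bellman updates. The Canadian traveller problem is PSPACE-complete (Fried et al., 2013), but its random outcomes persist over time. Our proofs use standard tableau encodings (Papadimitriou, 1994) and an interpolation identity of Saxena (2008). Our polynomial-time algorithm adapts the sorting oracle used for one-step information by Boutilier et al. (2018) and Pla et al. (2026a).

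## 3 Preliminaries

### 3.1 Outcome tables and planning problems

**Definition 1.** A finite JMDP with deterministic rewards consists of finite sets $\mathcal S$ and $\mathcal A$, rewards $r(s,a)$, and a law $J(\cdot\mid s)$ on $\mathcal S^{\mathcal A}$ for each state $s$. Outcome tables $\Theta_t(s)\sim J(\cdot\mid s)$ are drawn independently over times and states, and $S_{t+1}$ is the entry of $\Theta_t(S_t)$ for the action $A_t$. Under $\ell$-step look-ahead, $A_t$ may depend on $\Theta_0,\ldots,\Theta_{t+\ell-1}$ and on private randomness.

We consider two input formats. Under the *product coupling*, the input is an ordinary transition kernel $P$, and $J(\cdot\mid s)=\bigotimes_aP(\cdot\mid s,a)$. This is the model of Pla et al. (2026b). Pla et al. (2026a) reveal only the entries reachable from the current state, which gives the same optimal values because the other entries cannot affect the trajectory. Under a *listed coupling*, each $J(\cdot\mid s)$ is given as a list of tables and their probabilities.

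Numbers are rational and written in binary. We allow negative rewards during constructions. A positive affine map brings them into $[0,1]$ and changes each criterion below by a known affine map.

For an initial state $s_0$, define
$$
v_\ell(s_0)=\sup\,\mathbb E\sum_{t\ge0}\gamma^tr(S_t,A_t),\qquad
g_\ell(s_0)=\sup\,\limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{t<H}r(S_t,A_t).
$$
The suprema range over $\ell$-step look-ahead policies, and the expectations include the initial tables. The depth $\ell$ and the rational discount $\gamma\in(0,1)$ are fixed. The input contains the model, $s_0$, and a threshold $\vartheta$.

- **Discounted** asks whether $v_\ell(s_0)\ge\vartheta$.
- **Average** asks whether $g_\ell(s_0)\ge\vartheta$.
- **Horizon** also receives $H$ in unary, and asks whether the optimal expected sum of the first $H$ rewards is at least $\vartheta$.
- **Approximate** also receives $\varepsilon>0$ in binary, and asks to distinguish $v_\ell(s_0)\ge\vartheta+\varepsilon$ from $v_\ell(s_0)\le\vartheta-\varepsilon$.

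**Proposition 1.** *In both input formats, Discounted and Average belong to EXPTIME, and Horizon and Approximate belong to PSPACE.*

*Proof.* The tuple $(S_t,\Theta_t,\ldots,\Theta_{t+\ell-1})$ is the state of an ordinary MDP of exponential size. Its optimal discounted values and gains are computed by linear programming (Puterman, 1994, Chapters 6 and 9).

For Horizon, evaluate backward induction depth-first. Each augmented state has a polynomial description. Each backup multiplies a common denominator by a fixed integer of polynomial length, so all numbers have polynomial length. For Approximate, do the same with the discounted sum, truncated after $O(1+\log(1+\|r\|_\infty/\varepsilon))$ steps. ∎

## 4 Two-step look-ahead as a recursion on configurations

A table $u=(u_a)_{a\in\mathcal A}$ at $s$ is a configuration of successors. Let $X$ assign a number to each pair $(s,u)$ with $J(u\mid s)>0$, and let $\Theta$ be a fresh family of tables. We call the random variable $\gamma X(s,\Theta(s))$ the *continuation value* of $s$. A configuration determines the joint law of the continuation values of all actions: equal successors have the same value, and different successors have independent values. This is the coupling in the configuration operator of Kaya et al. (2026b). Define
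$$
(\mathcal BX)(s,u)=\mathbb E\max_{a\in\mathcal A}\bigl\{r(s,a)+\gamma X(u_a,\Theta(u_a))\bigr\}.\tag{1}
$$
The next proposition is the usual post-decision form of the optimality equation.

**Proposition 2.** *For $\gamma<1$, the operator $\mathcal B$ has a unique fixed point $X$, and $v_2(s)=\mathbb E\,X(s,\Theta(s))$.*

*Proof.* The operator is a $\gamma$-contraction in the sup norm. For its fixed point, put
$$
V(s,\theta,\theta')=\max_a\bigl\{r(s,a)+\gamma X(s_a,\theta'(s_a))\bigr\},\qquad s_a=\theta(s)_a .
$$
Then $\mathbb E\,V(s,\theta,\Theta)=(\mathcal BX)(s,\theta(s))=X(s,\theta(s))$. Substituting this identity into the definition of $V$ shows that $V$ solves the optimality equation of the augmented MDP. Averaging over both tables gives the formula for $v_2$. ∎

It therefore suffices to write down a candidate $X$ and verify $X=\mathcal BX$. We allow $\gamma=1$ in Sections 5 and 6, which will cover the average-reward problem.

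## 5 Prescribing continuation laws

Let $\Omega=\Omega_0\times\cdots\times\Omega_n$ be a product of explicitly listed finite sets. We call a function on $\Omega$ *separable* if the reduction can compute, in polynomial time, a representation
$$
f(u)=\sum_k\prod_{i=0}^nf_{k,i}(u_i)
$$
with rational factors. Polynomially many separable functions have a separable sum, and two have a separable product.

A univariate polynomial of polynomially bounded degree, evaluated at a sum $\sum_if_i(u_i)$, is also separable (Saxena, 2008). Indeed,
$$
\frac1{k!}\Bigl(\sum_if_i(u_i)\Bigr)^k\quad\text{is the coefficient of }t^k\text{ in}\quad\prod_i\sum_{j=0}^k\frac{(tf_i(u_i))^j}{j!}.\tag{2}
$$
By interpolation, this coefficient is a fixed linear combination of the values at $t=0,\ldots,(n+1)k$.

We first show that every separable function is an expected maximum, up to a constant.

**Proposition 3.** *Given a separable $f$, one can compute in polynomial time a rational $C$ and finitely supported laws $\nu_{i,\beta}$ on $[0,\infty)$, for $\beta\in\Omega_i$, such that $\nu_{i,\beta}(\{0\})\ge1/2$ and*
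$$
\mathbb E\max_iL_i=C+f(u)
$$
*for every $u\in\Omega$ and independent $L_i\sim\nu_{i,u_i}$.*

*Proof.* Suppose $f$ has $K_0\ge1$ terms. Set $K=K_0(n+1)(n+2)$ and $\eta=1/(8K)$. Call a product $\prod_ig_i(u_i)$ *balanced* if every factor takes values in $[\frac12-\eta,\frac12+\eta]$.

A term $\prod_if_i$ is the coefficient of $t^{n+1}$ in $\prod_i(\frac12+tf_i)$. Interpolating at $n+2$ equally spaced rationals $t$ with all $|tf_i|\le\eta$ expresses it as a linear combination of $n+2$ balanced products. A negative coefficient can be removed, at the cost of $n+1$ balanced products, by the telescoping identity
$$
-\prod_{i=0}^ng_i=-1+\sum_{k=0}^n2^{n-k}\Bigl[g_0\cdots g_{k-1}(1-g_k)\bigl(\tfrac12\bigr)^{n-k}\Bigr].
$$
Consequently,
$$
-f(u)=C_0+\sum_{k=1}^Kw_k\prod_ig_{k,i}(u_i),\qquad w_k\ge0 .
$$
Divide each factor by $\frac12+\eta$ and adjust $w_k$. All factors now lie in $[q,1]$, where $q=1-1/(2K)$.

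Starting at zero, lay out consecutive intervals $[t_{k-1},t_k)$ of lengths $w_kq^{-(K-k)(n+1)}$. Let $F_{i,\beta}$ equal $q^{K-k}g_{k,i}(\beta)$ on the $k$th interval, zero on $(-\infty,0)$, and one on $[t_K,\infty)$. This function is nondecreasing because $qg_{k,i}\le q\le g_{k+1,i}$. Also, $F_{i,\beta}(0)\ge q^K\ge1/2$. Let $\nu_{i,\beta}$ have this distribution function. Then
$$
\mathbb E\max_iL_i=\int_0^{t_K}\Bigl(1-\prod_iF_{i,u_i}(t)\Bigr)dt=t_K+C_0+f(u).
$$
All interpolation weights and powers of $q$ have polynomial length. ∎

Let $\bot$ be an absorbing state with zero reward, and set $X(\bot,\cdot)=0$. For now, action sets may depend on the state.

**Corollary 3.1.** *Let $f$ be separable, and let $\xi\in\Omega$ have independent coordinates with given rational laws. One can construct in polynomial time an acyclic fragment with product coupling that leads from an entry state $s$ to $\bot$ in three steps. For the solution of $X=\mathcal BX$ on this fragment, the continuation value of $s$ has the law of $f(\xi)$.*

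*Proof.* Apply Proposition 3 to $f/\gamma$. For each atom $t$ of the resulting laws, create an exit state that pays $t/\gamma^2$ and moves to $\bot$. For each $(i,\beta)$, create a state with one zero-reward action that selects an exit state according to $\nu_{i,\beta}$. By (1), its continuation value has law $\nu_{i,\beta}$.

At $s$, action $i\in\{0,\ldots,n\}$ pays $-C$ and leads to $(i,\beta)$ with probability $\Pr(\xi_i=\beta)$. The table at $s$ is thus a copy of $\xi$. Its entries are distinct states, so (1) gives $X(s,u)=f(u)/\gamma$. ∎

## 6 Circuit evaluation by tied actions

### 6.1 Circuits with Kronecker wiring

An *elementary matrix* indexed by $\{0,1\}^n$ is a Kronecker product $M(x,x')=\prod_{i=1}^nM_i(x_i,x_i')$ of $2\times2$ matrices with entries in $\{0,1\}$.

**Definition 2.** A Kronecker circuit consists of two matrices $M^{\rm L}$ and $M^{\rm R}$, each given as a sum of elementary matrices, two separable functions $\chi,\psi:\{0,1\}^n\to\{0,1\}$ with $\psi\le\chi$, and an output $x^*\in\{0,1\}^n$.

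**Condition 1 (Leveled wiring).** There are a gate set $G\subseteq\{0,1\}^n$ containing $x^*$ and a level function $d:G\to\{0,1,\ldots\}$ such that $\chi$ is the indicator of level zero. If $x\in G$ and $d(x)\ge1$, row $x$ of each matrix is the unit vector of a gate of level $d(x)-1$. All other rows are zero.

A gate of positive level takes its left and right input bits from these two predecessors. Both input bits of a level-zero gate equal $\psi(x)$. The value $\operatorname{val}(x)$ is the NAND of the two input bits.

**Proposition 4.** *Every language in EXPTIME reduces in polynomial time to deciding whether $\operatorname{val}(x^*)=1$ in a Kronecker circuit satisfying Condition 1. For languages in PSPACE, the level $d(x^*)$ can be polynomially bounded and known to the reduction.*

*Proof.* If each bit is accompanied by its complement, every Boolean map has a monotone circuit. Inserting gates $\mathrm{AND}(b,b)$ makes that circuit leveled. Each AND or OR can then be replaced by two levels of NAND gates.

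Consider a one-tape machine that uses fewer than $2^q$ steps and cells, with $q$ polynomial in the input length. Assume that it halts at cell zero and then repeats its configuration. Arrange the cells in a cycle of length $2^q$. Encode each cell by constantly many bits and their complements, with one bit indicating that the head is present in the accepting state. A fixed leveled NAND module computes the code of a cell from three codes at the previous time.

The gates are triples $(t,p,k)$ in binary, consisting of a time, a cell, and a gate of the module. At $t=0$ we keep only the last level of the module and let it hold the initial configuration. That configuration differs from a blank tape in polynomially many cells, so $\chi$ and $\psi$ are separable. The output is the acceptance bit of cell zero at time $2^q-1$.

Each wiring matrix is a sum over $k$ of Kronecker products of three matrices. The first is $\mathbf 1\{t'=t-1\}$ or $\mathbf 1\{t'=t\ge1\}$. The second is a cyclic shift of $p$ by $-1$, $0$, or $1$. The third has a single nonzero entry $(k,k')$. Splitting according to the lowest nonzero bit of $t$ writes either time matrix as a sum of $q$ elementary matrices. Cyclic decrement needs one more term, and cyclic increment is its transpose. This proves the first claim.

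For PSPACE, take a closed quantified Boolean formula in prenex form with $q$ variables. For each assignment $p\in\{0,1\}^q$, use a leveled circuit that evaluates the quantifier-free part from the literals. Process the quantifiers from the inside out. For variable $i$, combine the current results at $p$ and at $p$ with bit $i$ flipped, using AND or OR. The gates are pairs $(p,k)$ with polynomially many $k$. The identity and the bit flips are elementary, and the depth is polynomial. ∎

We now write circuit evaluation as a fixed-point equation. Fix $\kappa\in(0,1]$, to be chosen in (7). Define a signal $m(x)\in[-1,1]^4$ by $m(x)=0$ for $x\notin G$, and otherwise by
$$
(m_1,m_2,m_3)(x)=\kappa^{d(x)}\,(1,\ \text{left input bit},\ \text{right input bit}),
$$
$$
m_4(x)=\mathbf 1\{x=x^*\}\,\kappa^{d(x)+1}\bigl(2\operatorname{val}(x)-1\bigr).
$$
For $\lambda\in\{0,1,2\}$, let $\varphi_\lambda(m)=m_1-\lambda\min(m_2,m_3)$. At a gate $x$, these three functions equal $\kappa^{d(x)}$ times $1$, $\operatorname{val}(x)$, and $2\operatorname{val}(x)-1$, respectively.

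A *wire* $w$ consists of an elementary matrix $M_w=\bigotimes_iM_{w,i}$, a channel $h(w)\in\{1,2,3,4\}$, and a parameter $\lambda(w)$. Each term of $M^{\rm L}$ gives two wires, with $(h,\lambda)=(1,0)$ and $(2,1)$. Each term of $M^{\rm R}$ gives a wire with $(3,1)$. The matrix whose only nonzero entry is a one at $(x^*,x^*)$ gives a wire with $(4,2)$. With $m^0=(\chi,\psi,\psi,0)$ and unit vectors $e_h$, Condition 1 gives
$$
m(x)=m^0(x)+\kappa\sum_we_{h(w)}\sum_{x'}M_w(x,x')\,\varphi_{\lambda(w)}(m(x')).\tag{3}
$$

A Bellman update is convex, but we will need $\varphi_\lambda$ with both signs. This is possible because every signal satisfies $m_1\ge0$ and $m_2,m_3\in\{0,m_1\}$. Writing $t^+=\max(t,0)$, on such signals we have
$$
\varphi_\lambda(m)=\bigl(\lambda(m_2-m_3)\bigr)^++m_1-\lambda m_2,\qquad
-\varphi_\lambda(m)=\bigl(\lambda(m_2+m_3-m_1)\bigr)^+-m_1.\tag{4}
$$

### 6.2 Addresses and probes

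The MDP will have a root whose continuation value at table $u$ is $c(u)+z(u)$. Here $c(u)$ is an integer address and $z(u)$ is a displacement that stores a signal. The root can wait, or it can commit to one of $n+1$ random alternatives, which we call probes. We design the probes so that the expected maximum responds to the displacements according to (3).

**Displacements.** A *port* is a pair $\pi=(w,\sigma)$ of a wire and a sign $\sigma\in\{-1,1\}$. Let $\Pi$ be the set of ports, and define
$$
I=\{\mathrm{out}\}\cup\bigl(\Pi\times\{0,\ldots,n\}\times\{1,2,3\}\bigr),\qquad \Omega=I\times\{0,1\}^n .
$$
We write $u=(\iota,x)$, so that $u_0=\iota$ and $u_i=x_i$. For each $\pi=(w,\sigma)$ and $j\in\{0,\ldots,n\}$, equation (4) supplies integer vectors $b,b'$ such that, on all signals,
$$
(b\cdot m)^++b'\cdot m=\sigma(-1)^{n-j}\binom nj\varphi_{\lambda(w)}(m).
$$
Let $\Lambda\ge8$ be eight times the largest absolute entry of all the vectors $b$, $b'$, and $b+b'$. Set
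$$
\omega_{\pi,j,1}=-\frac{b+b'}\Lambda,\qquad\omega_{\pi,j,2}=\frac b\Lambda,\qquad\omega_{\pi,j,3}=\frac{b'}\Lambda,\qquad\omega_{\rm out}=\frac{e_4}\Lambda .
$$
Define $z(\iota,x)=\omega_\iota\cdot m(x)$ and $z^0(\iota,x)=\omega_\iota\cdot m^0(x)$. Then $|z|\le1/2$, and $z^0$ is separable. For fixed $\pi,j,x$, the three numbers $z_k=z((\pi,j,k),x)$ satisfy
$$
z_1+z_2+z_3=0,\qquad z_2^++z_3=\frac{\sigma(-1)^{n-j}}\Lambda\binom nj\varphi_{\lambda(w)}(m(x)).\tag{5}
$$

**Addresses.** Number the ports from zero, and put
$$
y(\pi,x)=2^n\pi+\sum_{i=1}^n2^{i-1}x_i,\qquad N=2^n|\Pi|,\qquad D=4n+4,\qquad T=DN .
$$
The pairs $(\pi,x)$ thus index $N$ consecutive blocks of length $D$. Define the separable function
$$
c((\pi,j,k),x)=D\,y(\pi,x)+4j+k,\qquad c(\mathrm{out},x)=0 .
$$
Note that $c+z<T$.

**Probes.** A probe chooses a uniform block $(\pi,x')$, with $\pi=(w,\sigma)$, and equals $D\,y(\pi,x')$ plus an offset.

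- For $1\le i\le n$ and $\beta\in\{0,1\}$, the probe $Y_{i,\beta}$ has an offset uniform on $\{4,8,\ldots,4n\}$ if $M_{w,i}(\beta,x_i')=1$. Otherwise its offset is $D$.
- For $\iota\in I$, let $p(\iota,\pi)=(\sigma\,\omega_\iota\cdot e_{h(w)})^+\in[0,1]$. With probability $p(\iota,\pi)$, the probe $Y_{0,\iota}$ has an offset uniform on $\{2,6,\ldots,4n+2\}$. Otherwise its offset is $D$.

All probes take integer values in $[2,T]$. For $y=y(\pi,x')$ and $t=Dy+\tau$ with $4j\le\tau<4j+4$ and $0\le j\le n$, their distribution functions are
$$
\begin{aligned}
\Pr(Y_{i,\beta}\le t)&=\frac1N\Bigl(y+\frac jn\,M_{w,i}(\beta,x_i')\Bigr),\\
\Pr(Y_{0,\iota}\le t)&=\frac1N\Bigl(y+\frac{j+\mathbf 1\{\tau\ge4j+2\}}{n+1}\,p(\iota,\pi)\Bigr).
\end{aligned}\tag{6}
$$
An address can coincide with a probe value only at an offset $4j+2$. These are the ties. Every other comparison between an address and a probe has gap at least one and is unaffected by $z$.

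For $u\in\Omega$, let $Y^u$ be the maximum of independent probes $Y_{i,u_i}$, $0\le i\le n$. Let $U$ be uniform on $\Omega$ and independent of them. Define the baseline and the response by
$$
B(u)=\mathbb E\max\{c(U),Y^u\},\qquad R(u)=\mathbb E\max\{c(U)+z(U),Y^u\}-B(u).
$$
Finally, choose
$$
\alpha=2^{-(n+1)},\qquad\kappa_0=\frac{n!}{\Lambda\,|\Omega|\,(n+1)\,N\,(nN)^n},\qquad\kappa=\gamma\alpha\kappa_0 .\tag{7}
$$
These numbers lie in $(0,1)$, have polynomial length, and do not depend on $m$.

**Proposition 5.** *For every $u\in\Omega$, we have $z(u)=z^0(u)+\gamma\alpha R(u)$.*

*Proof.* Fix $u=(\iota,x)$, and let $F$ be the distribution function of $Y^u$, which is a product of the functions in (6). With oriented integrals,
$$
R(u)=\frac1{|\Omega|}\sum_{u'\in\Omega}\int_{c(u')}^{c(u')+z(u')}F(t)\,dt .
$$
The terms with $u'_0=\mathrm{out}$ vanish because $F=0$ on $(-\infty,2)$.

Fix a block $(\pi,x')$ with number $y$, and fix $j$. Consider the three terms $u'=((\pi,j,k),x')$, with displacements $z_k$. On the offsets $[4j,4j+4)$, the probes $1,\ldots,n$ contribute the constant factor
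$$
Q(j)=\frac1{N^n}\prod_{i=1}^n\Bigl(y+\frac jn\,M_{w,i}(x_i,x_i')\Bigr).
$$
Probe zero contributes a constant $\rho$ below offset $4j+2$, and $\rho+\Delta$ from that offset on, where $\Delta=p(\iota,\pi)/((n+1)N)$. Since $|z_k|\le1/2$, the three integrals sum to
$$
Q(j)\bigl[\rho z_1+(\rho z_2+\Delta z_2^+)+(\rho+\Delta)z_3\bigr]
=\frac{\sigma\Delta}\Lambda\,(-1)^{n-j}\binom njQ(j)\,\varphi_{\lambda(w)}(m(x')),
$$
where we used (5).

The function $Q$ is a polynomial in $j$ of degree at most $n$. Its $n$th finite difference is $n!$ times the coefficient of $j^n$, so
$$
\sum_{j=0}^n(-1)^{n-j}\binom njQ(j)=\frac{n!}{(nN)^n}\,M_w(x,x').
$$
The block number has canceled. Moreover, $\sum_\sigma\sigma\,p(\iota,(w,\sigma))=\omega_\iota\cdot e_{h(w)}$. Summing over blocks gives
$$
R(u)=\kappa_0\sum_w(\omega_\iota\cdot e_{h(w)})\sum_{x'}M_w(x,x')\,\varphi_{\lambda(w)}(m(x')).
$$
Taking the inner product of (3) with $\omega_\iota$ proves the claim. ∎

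The baseline also depends on $u$, and it would corrupt the signals. The next proposition lets us cancel it exactly.

**Proposition 6.** *The baseline $B$ is separable.*

*Proof.* Addresses and probes are integers in $[0,T]$, so
$$
B(u)=T-\sum_{t=0}^{T-1}\Pr(c(U)\le t)\prod_{i=0}^n\Pr(Y_{i,u_i}\le t).
$$
Write $t=Dy+\tau$ with $y=y(\pi,x')$ and $0\le\tau<D$. There are polynomially many pairs $(\pi,\tau)$, so it suffices to treat the sum over $x'$ for one pair. Counting addresses gives
$$
\Pr(c(U)\le t)=\frac{2^n+3(n+1)y+\tau-\lfloor\tau/4\rfloor}{|\Omega|}.
$$
Together with (6), this shows that the summand is the value at $\zeta=y$ of
$$
Q_0(\zeta;\iota)\prod_{i=1}^nQ_i(\zeta;x_i,x_i'),
$$
where $Q_0$ is quadratic in $\zeta$ and the other factors are affine. Let $l_0,\ldots,l_{n+2}$ be the Lagrange polynomials for the nodes $0,\ldots,n+2$. The summand equals
$$
\sum_{k=0}^{n+2}l_k\bigl(y(\pi,x')\bigr)\,Q_0(k;\iota)\prod_{i=1}^nQ_i(k;x_i,x_i').
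$$
By (2), each $l_k(y(\pi,x'))$ is a sum of polynomially many products $\prod_if_i(x_i')$. For each such product, the sum over $x'$ factors as
$$
Q_0(k;\iota)\prod_{i=1}^n\ \sum_{\beta\in\{0,1\}}f_i(\beta)\,Q_i(k;x_i,\beta).
$$
This is a product over the coordinates of $u$, computable in polynomial time. ∎

### 6.3 The fixed point

**Theorem 1.** *Fix a rational $\gamma\in(0,1]$. From a Kronecker circuit satisfying Condition 1, one can construct in polynomial time an MDP with product coupling, a root $s_0$, and a rational $\vartheta$, such that $X=\mathcal BX$ has a solution with $X(\bot,\cdot)=0$ and*
$$
\mathbb E\,X(s_0,\Theta(s_0))=\vartheta+\bigl(2\operatorname{val}(x^*)-1\bigr)\frac{\kappa^{d(x^*)+1}}{\gamma\Lambda|\Omega|}.\tag{8}
$$
*One action at $s_0$ is a self-loop. Every other choice of action, at any state, leads to $\bot$ within four steps.*

*Proof.* The function
$$
f=\frac{c+z^0}\gamma-\alpha B
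$$
is separable by Proposition 6. Let $C$ and $\nu_{i,\beta}$ be given by Proposition 3. Write $\nu_{i,\beta}$ as the equal mixture of the point mass at zero and a law $\nu'_{i,\beta}$ on $[0,\infty)$. Define $Z_{i,\beta}$ by a fair coin. On heads it is the probe $Y_{i,\beta}$, and on tails it is $T+L'$ with $L'\sim\nu'_{i,\beta}$.

Each $Z_{i,\beta}$ is a separable function of independent coordinates. For $i\ge1$, the coordinates are the coin, $L'$, the port $\pi$, the bits of $x'$, and a uniform $j\in\{1,\ldots,n\}$, and
$$
Y_{i,\beta}=D\,y(\pi,x')+D-(D-4j)\,M_{w,i}(\beta,x_i').
$$
For $i=0$, treat the port and the offset together as one coordinate. Corollary 3.1 therefore provides fragments, disjoint apart from $\bot$, whose entry states $s_{i,\beta}$ have continuation values distributed as $Z_{i,\beta}$. We define $X$ on the fragments as in that corollary.

The root has an action *wait*, which returns to $s_0$, and actions $0,\ldots,n$. Action $i$ leads to $s_{i,\beta}$, with $\beta$ uniform on $I$ for $i=0$ and on $\{0,1\}$ otherwise. All these actions pay
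$$
r_0=-C-(1-\alpha)T .
$$
The root table is a uniform element of $\Omega$. The construction uses $z^0$ but not $z$, and it runs in polynomial time.

Set $X(s_0,u)=(c(u)+z(u))/\gamma$. Only the equation at the root remains to be checked. Fix $u$. The successors of the root actions are distinct states, so their continuation values are independent. They are $V=c(U)+z(U)<T$ and $Z_i=Z_{i,u_i}$. Let $L_i$ be zero if the coin of $Z_i$ shows heads, and $Z_i-T$ otherwise. Then $L_i\sim\nu_{i,u_i}$, and
$$
\max\{V,Z_0,\ldots,Z_n\}=T+\max_iL_i+\mathbf 1\{\text{all heads}\}\bigl(\max\{V,Y^u\}-T\bigr).
$$
Taking expectations and applying Proposition 5 gives
$$
\begin{aligned}
(\mathcal BX)(s_0,u)&=r_0+T+C+f(u)+\alpha\bigl(B(u)+R(u)-T\bigr)\\
&=\frac{c(u)+z^0(u)}\gamma+\alpha R(u)=X(s_0,u).
\end{aligned}
$$

Let $\vartheta=\mathbb E\,c(U)/\gamma$, which is computable in polynomial time because $c$ is separable. By (5), the displacements in each triple sum to zero. Hence $\mathbb E\,z(U)=m_4(x^*)/(\Lambda|\Omega|)$, which proves (8).

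Finally, we make all action sets equal. At each state other than $\bot$, add actions that lead to $\bot$ and pay less than $-\|r\|_\infty-\|X\|_\infty$, with both norms taken before the addition. These norms have bounds computable in polynomial time, since $|X(s_0,\cdot)|\le T/\gamma$ and the fragments are explicit. The new actions never attain the maximum in (1). All actions at $\bot$ are identical. ∎

## 7 The complexity of planning

**Theorem 2.** *Fix $\ell\ge2$ and a rational $\gamma\in(0,1)$. Under the product coupling:*

1. *Discounted is EXPTIME-complete.*
2. *Average is EXPTIME-complete, even when one state is reached from every state within $5(\ell-1)$ steps under every policy.*
3. *Approximate and Horizon are PSPACE-complete.*

*Proof.* Proposition 1 gives membership. We first prove hardness for $\ell=2$.

*Discounted and Approximate.* By Proposition 2, the left side of (8) is $v_2(s_0)$. It exceeds $\vartheta$ when the circuit outputs one and is below $\vartheta$ otherwise. Proposition 4 gives EXPTIME-hardness. When $d(x^*)$ is polynomially bounded, the gap in (8) has polynomial length. Taking it as $\varepsilon$ gives PSPACE-hardness of Approximate.

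*Average.* Apply Theorem 1 with $\gamma=1$. Then change $\bot$ so that it pays $-\vartheta$ and returns to $s_0$. Keep the same $X$, and let $\delta=\mathbb E\,X(s_0,\Theta(s_0))-\vartheta$. Now $\mathcal BX=X+\delta\mathbf 1_\bot$.

Write $X_t=X(S_t,\Theta_t(S_t))$. Under any two-step policy, $\Theta_{t+1}$ is independent of $(S_t,\Theta_t)$. Thus
$$
\mathbb E\bigl[r(S_t,A_t)+X_{t+1}\bigr]\le\mathbb E X_t+\delta\Pr(S_t=\bot),
$$
with equality for the policy that chooses the maximizer in (1). Let $G_H$ be the expected reward and $n_H$ the expected number of visits to $\bot$ in the first $H$ steps. Summation gives
$$
G_H\le\delta n_H+2\|X\|_\infty\tag{9}
$$
for every policy. For the maximizing policy, it also gives $G_H\ge\delta n_H-2\|X\|_\infty$. Hence $\delta>0$ implies $g_2(s_0)\ge0$.

Suppose $\delta<0$. Averaging the root equation over $u$ gives $r_0=\mathbb EV-\mathbb E\max\{V,Z_0,\ldots,Z_n\}$. This is negative because $Z_0\ge T>V$ with positive probability. Each excursion from the root takes at most five steps and visits $\bot$, and every other step pays $r_0$. With $K=10\|r\|_\infty$, we obtain
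$$
G_H\le r_0H+K(n_H+1).\tag{10}
$$
Adding $K$ times (9) to $|\delta|$ times (10) eliminates $n_H$ and gives $g_2(s_0)\le|\delta|r_0/(K+|\delta|)<0$. By (8), $g_2(s_0)\ge0$ exactly when the circuit outputs one.

*Larger depths.* For $\ell>2$, build the two-step instance with discount $\gamma^{\ell-1}$, or with discount one for Average. Route every transition into a state $s$ through a deterministic chain of $\ell-2$ new zero-reward states ending at $s$. The original states are now visited at times $k(\ell-1)$. At such a time, the agent sees the tables through time $(k+1)(\ell-1)$. The tables at intermediate times are independent of these and do not affect the trajectory. The agent therefore has exactly two-step look-ahead in the original instance. The discounted value is unchanged, and the gain is divided by $\ell-1$.

*Horizon.* Given an instance of Approximate, choose a polynomially bounded $H$ with $\gamma^H\|r\|_\infty/(1-\gamma)<\varepsilon$. Use states $(s,t)$ for $0\le t\le H$, with rewards $\gamma^tr(s,a)$ and an absorbing last layer. The optimal $H$-step reward differs from $v_\ell(s_0)$ by less than $\varepsilon$. Comparing it with $\vartheta$ decides the instance. ∎

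**Corollary 2.1.** *For fixed $\ell\ge2$ and rational $\gamma\in(0,1)$, computing an optimal action at a given observation is EXPTIME-hard. There is a constant $\mu>0$ such that neither this task nor Discounted has a deterministic algorithm running in time $O(2^{k^\mu})$ on inputs of length $k$.*

*Proof.* Add an initial state with two deterministic actions, duplicating the second to fill the action set. The first follows a zero-reward chain that reaches $s_0$ at time $\ell$. The second pays $\gamma^\ell\vartheta$ and leads to $\bot$. Whatever the initial observation, their values are $\gamma^\ell v_\ell(s_0)$ and $\gamma^\ell\vartheta$. These differ by (8), and the better action identifies the circuit output. The time bound follows from the deterministic time hierarchy theorem, since the reductions increase input length polynomially. ∎

### 7.1 Explicitly listed couplings

Every transition kernel admits a listed coupling with at most $|\mathcal S||\mathcal A|$ tables per state: generate all entries of a table from one uniform variable by inverse transform sampling. The next theorem therefore shows that the transition kernels in Theorem 2 become tractable at depth two when they are coupled differently.

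**Theorem 3.** *For listed couplings, Discounted is solvable in polynomial time when $\ell\le2$. For every fixed $\ell\ge3$, Discounted and Average are EXPTIME-complete, and Horizon and Approximate are PSPACE-complete.*

*Proof.* For $\ell=1$, the pairs $(s,u)$ with $J(u\mid s)>0$ form an ordinary MDP of polynomial size. For $\ell=2$, the vector $X$ in (1) has polynomially many coordinates. Since $\mathcal B$ is a monotone contraction, its fixed point uniquely minimizes the sum of coordinates subject to $X\ge\mathcal BX$.

Fix $(s,u)$. For each successor $s'$ in $u$, let $r_{s'}$ be the largest reward of an action leading to it. Call the pairs $(s',u')$ with $J(u'\mid s')>0$ candidates. Given a total order on the candidates, select the first one for which $\Theta(s')=u'$. The probability of selecting $(s',u')$ is
$$
J(u'\mid s')\prod_{s''\ne s'}\Pr\bigl((s'',\Theta(s''))\text{ comes after }(s',u')\bigr),
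$$
where $s''$ ranges over the other successors. The expectation of $r_{s'}+\gamma X(s',u')$ at the selected candidate is affine in $X$, with coefficients of polynomial length. It is at most $(\mathcal BX)(s,u)$, with equality when the candidates are sorted by decreasing value.

Thus $X\ge\mathcal BX$ is a system of linear inequalities, each of polynomial length, and sorting provides a polynomial-time separation oracle. Linear optimization over such a system is solvable exactly in polynomial time (Grötschel et al., 1988, Theorem 6.4.9).

For $\ell\ge3$, take a product-coupled instance with depth $\ell-1$. Form a listed instance whose states are the pairs $(s,a)$ and a new initial state. At the initial state, action $a$ pays zero and leads to $(s_0,a)$. At $(s,a)$, every action pays $r(s,a)$. Its table is generated by drawing one $s'\sim P(\cdot\mid s,a)$ and sending each action $a'$ to $(s',a')$. There are at most $|\mathcal S|$ tables per state.

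Identify the new table at $(s,a)$ at time $t+1$ with the entry $\Theta_t(s)_a$ of the original instance. These entries are independent, as Definition 1 requires. With $\ell$-step look-ahead, the new agent chooses $A_t$ knowing $\Theta_0,\ldots,\Theta_{t+\ell-2}$. It thus has $(\ell-1)$-step look-ahead in the original instance and receives each reward one period later. The discounted value is multiplied by $\gamma$, the gain is unchanged, and horizon $H$ becomes $H+1$. Theorem 2 and Proposition 1 complete the proof. ∎

## 8 Conclusion

A second step of transition look-ahead raises the complexity of exact planning from polynomial time to EXPTIME-completeness. The hard discounted instances are acyclic apart from one waiting action and an absorbing state. Their computation is stored in the law of the root's continuation value and carried out at ties between waiting and committing. Explicitly listed outcome tables postpone the same jump by exactly one step. The value gaps in the reductions are exponentially or doubly exponentially small, so the results are consistent with efficient approximation at inverse-polynomial accuracy. They show that a running time polynomial in $\log(1/\varepsilon)$ is possible if and only if P equals PSPACE.
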